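\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}[section]

\newcommand{\U}{\mathbb{U}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ABC}{\varphi^{\mathrm{ABC}}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}

\title{Local maximin efficiency of the area between curves test\\ for competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area between two estimated cumulative incidence functions yields a consistent two-sample test even if the curves cross. We ask how many subjects another test could save while still detecting every local alternative of a given area. The setting is independent right-censoring with continuous hazards, on a window $[0,\tau]$ where the null incidence has a positive density. Our bounds depend on one explicit index $\gamma\ge 1/3$ of the null model. At level $5\%$ and power $80\%$, no test can asymptotically save more than $1\%$ of the sample if $\gamma=1/3$, or more than $4\%$ if $\gamma\le 2/3$, even if it knows the null model. The proof bounds the null limit by the area of a Brownian motion or bridge, which also gives nearly exact critical values for these models without resampling. No bound of this kind holds for all models. If the probability of being event-free at $\tau$ is bounded below, the largest possible ratio of sample sizes has exact order $\gamma^{1/4}$, and a reweighted area test attains this order.
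\end{abstract}

\section{Introduction}
Studies with several causes of failure usually compare treatments through the cumulative incidence function (CIF) of one cause. Subjects are costly, so it matters how many of them a test needs to detect a relevant difference.

The tests of \citet{gray} and \citet{pepe} are linear in the group difference and can miss crossing CIFs. Omnibus tests were developed by \citet{lin} and \citet{dobler}. \citet{lyu} suggested the area between the curves (ABC) as a statistic. \citet{mack} showed that its null limit is not normal, calibrated it with the wild bootstrap, and proved asymptotic exactness and consistency; see \citet{liu} for a single cause of failure. These results leave open whether another test could detect the same area with far fewer subjects.

We study this question for contiguous alternatives, under independent right-censoring and continuous hazards on a window $[0,\tau]$. A test is judged by the sample size with which it guarantees a prescribed power against \emph{all} such alternatives of a given area, however often the curves cross. To each null model with a positive incidence density we attach an explicit index $\gamma\ge1/3$, and we prove three things.
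\begin{enumerate}[label=(\arabic*)]
\item At level $5\%$ and power $80\%$, the ABC test is at least $99\%$ efficient among all tests if $\gamma=1/3$, and at least $96\%$ efficient if $\gamma\le2/3$. The second case covers, for example, a five-year window with nonincreasing smooth hazards of interest of at most $0.1$ per year, censoring hazards of at most $0.1$ per year, and any common constant competing hazard.
\item In these two classes, the asymptotic $5\%$ critical value divided by the standard deviation of Pepe's statistic lies between the two-sided normal value $1.96$ and $1.974$ or $2.017$, respectively.
\item Among models with index at most $\gamma$ and event-free probability bounded below, the smallest efficiency has exact order $\gamma^{-1/4}$. The ABC test can therefore be beaten by an arbitrarily large factor on the area criterion itself.
\end{enumerate}

Earlier power theory mostly treats a specified alternative. Examples are the Bahadur efficiencies in \citet{nikitin}, the Pitman efficiencies of linear survival tests in \citet{meng}, and the comparison of norms in \citet{bastian}. \citet{janssen} showed that no test is powerful in all directions when distance is measured by Fisher information; here it is measured by area. Closest to (2) is the exact tail asymptotics of the Brownian area due to \citet{tolmatz}. It concerns one process and levels tending to zero, whereas our comparison holds at every level for a nonparametric class. We know of no earlier bound on the efficiency of the ABC test relative to all tests.

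Some of our tools are classical. The power guarantee in Section~3 is the $L^1$ analogue of the argument of \citet{massey} for the Kolmogorov--Smirnov test. The lower bounds use two-point and random-sign priors \citep{ingster}. The factorization in Section~4 is an innovation representation in the sense of \citet{kalman}, an idea brought to goodness-of-fit testing by \citet{khmaladze}. The main new steps are a pathwise comparison built on this factorization and the determination of the worst case.

Section~2 defines the model and the notion of efficiency. Section~3 gives a lower bound for arbitrary tests, and Section~4 shows when the ABC test nearly attains it. Section~5 treats the worst case, and Section~6 discusses the results. Proofs are collected in Appendix~A, and the two numerical constants are evaluated in Appendix~B.

\section{Model and Notation}
We observe two independent i.i.d.\ samples of sizes $n_1,n_2$, where $n=n_1+n_2$ and $n_j/n\to\kappa_j\in(0,1)$. Group $j$ has cause-specific hazards $\alpha^{(j)}_1,\alpha^{(j)}_2$, overall survival function $K_j$ and CIFs $F^{(j)}_k(t)=\int_0^tK_j\alpha^{(j)}_k\,du$. Censoring times are independent of event times and causes and have survival function $G_j$. There is no truncation. Put $y_j=K_jG_j$ and $K_*=\min(K_1,K_2)$.

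A \emph{null model} $P$ is such a specification, together with a window $[0,\tau]$, for which the cause-specific and censoring hazards are continuous on $[0,\tau]$ and
\[
F^{(1)}_1=F^{(2)}_1=:F \text{ on }[0,\tau],\qquad F(\tau)>0 .
\]
The hazards may differ between the groups. We write $f=F'$, $S=1-F$ and $D_t(u)=F(t)-F(u)$, and $\|\cdot\|$ is the norm of $L^1[0,\tau]$. The level $\alpha$ and the type II error $\beta$ are fixed in $(0,1/2)$. The variable $N$ is standard normal, with upper quantiles $z_\alpha$.

Let $U_n=\sqrt n(\hat F^{(1)}_1-\hat F^{(2)}_1)$ be the scaled difference of the Aalen--Johansen estimators. Let $\hat U_n$ be its wild bootstrap version, with i.i.d.\ multipliers of mean zero, unit variance and finite fourth moment. To describe their limit, let $\Hs$ be the Hilbert space of quadruples $h=(h^{(j)}_k)_{j,k=1,2}$ of functions on $[0,\tau]$ with
\[
\langle h,\tilde h\rangle=\sum_{j,k}\kappa_j\int_0^\tau h^{(j)}_k\tilde h^{(j)}_k\,y_j\alpha^{(j)}_k\,du .
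\]
Define $\psi_t\in\Hs$ to be zero for $u>t$, and for $u\le t$ put
\[
\psi^{(j)}_{t,1}(u)=(-1)^{j+1}\frac{K_j(u)-D_t(u)}{\kappa_jy_j(u)},\qquad
\psi^{(j)}_{t,2}(u)=(-1)^{j}\frac{D_t(u)}{\kappa_jy_j(u)} .
\]
We use the following result of \citet[Theorems 1 and 4]{mack}. Under $P$, the process $U_n$ converges weakly in $D[0,\tau]$ to a continuous centered Gaussian process $\U$ with covariance $\Gamma(s,t)=\langle\psi_s,\psi_t\rangle$. Conditionally on the data, $\hat U_n$ has the same limit in probability. Since $0\le D_t(u)\le K_j(u)$ for $u\le t$, we have
\begin{equation}\label{positive}
\Gamma(s,t)\ge0\quad\text{for all } s,t .
\end{equation}

The test $\ABC$ rejects if $\|U_n\|$ exceeds the conditional $(1-\alpha)$-quantile of $\|\hat U_n\|$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\U\|$, and let
\[
\sigma^2=\Var\int_0^\tau\U(t)\,dt>0
\]
be the asymptotic variance of Pepe's unweighted statistic. For a bounded measurable weight $w>0$, the test $\varphi^w$ is defined like $\ABC$, with the norm $\|x\|_w=\int_0^\tau w|x|\,dt$.

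For bounded $h\in\Hs$, let $P_{n,h}$ be the law of the data when the hazards on $[0,\tau]$ are replaced by $\alpha^{(j)}_k(1+h^{(j)}_k/\sqrt n)$. Differentiation of the CIFs shows that, under these alternatives,
\[
\sqrt n\,\bigl(F^{(1)}_1(t)-F^{(2)}_1(t)\bigr)\to\delta_h(t):=\langle h,\psi_t\rangle
\]
uniformly in $t$. The \emph{detection radius} of a sequence of tests $\varphi=(\varphi_n)$ is
\[
\rho(\varphi)=\inf\Bigl\{\rho>0:\ \liminf_{n\to\infty}E_{n,h}\varphi_n\ge1-\beta\text{ for all bounded $h$ with }\|\delta_h\|\ge\rho\Bigr\}.
\]
In the usual Pitman sense, $\varphi$ needs $\rho(\varphi)^2/\Delta^2$ subjects to detect a small area $\Delta$. Let $\rho^*$ be the infimum of $\rho(\varphi)$ over all sequences with $\limsup_nE_{n,0}\varphi_n\le\alpha$. These tests may depend on $P$ and need to keep their level only at $P$. The \emph{maximin efficiency} of the ABC test is
\[
\eff(P)=\bigl(\rho^*/\rho(\ABC)\bigr)^2\le1 .
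\]

\section{Lower Bound for Arbitrary Tests}
Let $r>0$ solve $\Pr(|N+r|>z_{\alpha/2})=1-\beta$.

\begin{theorem}\label{thm:basic}
For every null model,
\[
\sigma r\le\rho^*\le\rho(\ABC)\le q_\alpha+\sigma z_\beta ,\qquad\text{and hence}\qquad
\eff(P)\ge\Bigl(\frac{r}{q_\alpha/\sigma+z_\beta}\Bigr)^2 .
\]
The lower bound $\sigma r$ remains valid if power is required only against alternatives for which $\delta_h$ does not change sign.
\end{theorem}

Pepe's two-sided test attains $\sigma r$ against non-crossing alternatives. Theorem~\ref{thm:basic} therefore also bounds the cost of protection against crossings. Since $r$ is very close to $z_{\alpha/2}+z_\beta$ at the usual levels, the task is to show that $q_\alpha/\sigma$ is close to $z_{\alpha/2}$.

\section{Brownian Bounds for the Area based Test}
From now on we assume $f>0$ on $[0,\tau]$. The process $\U$ is driven by four martingales, one for each group and cause. We first express it through a single one. Put $a_j=1/(\kappa_jG_j)$ and $a=a_1+a_2$, and consider the Riccati equation
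\begin{equation}\label{riccati}
g'=fg^2+\omega,\qquad \omega=\sum_{j=1}^2\frac{a_j'}{a}\Bigl(\frac1{K_j}-g\Bigr),\qquad g(0)=1 .
\end{equation}
If there is no censoring, or if there are no competing events, then $g=1/S$ and $\omega=0$.

\begin{lemma}\label{lem:factor}
Equation \eqref{riccati} has a unique solution on $[0,\tau]$, and $1/S\le g\le1/K_*$. Put $k_u(t)=1-g(u)D_t(u)$ for $u\le t$ and $k_u(t)=0$ for $u>t$. Then $K_*(\tau)\le k_u(t)\le1$ for $u\le t$, and
\begin{equation}\label{factor}
\Gamma(s,t)=\int_0^{s\wedge t}k_u(s)k_u(t)\,a(u)f(u)\,du .
\end{equation}
\end{lemma}

For $u<\tau$ define
\[
m(u)=\int_u^\tau k_u(t)\,dt,\qquad \pi_u(t)=\frac{k_u(t)}{m(u)},\qquad V(u)=\int_u^\tau afm^2\,ds .
\]
The probability density $\pi_u$ describes how the noise entering at time $u$ is spread over the window. The quantity $V(u)$ is the part of $\sigma^2=V(0)$ that arises after $u$. The \emph{index} of $P$ is
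\[
\gamma(P)=\inf\bigl\{\gamma>0:\ u\mapsto V(u)^\gamma\pi_u(t)\text{ is nonincreasing on $[0,t)$ for every }t\le\tau\bigr\}.
\]
With $I(u)=\int_u^\tau D_t(u)\,dt$, equation \eqref{riccati} gives
\begin{equation}\label{derivs}
\partial_uk_u(t)=gfk_u(t)-\omega D_t,\qquad m'=-1+gfm-\omega I .
\end{equation}
Taking logarithmic derivatives, we obtain the formula
\begin{equation}\label{index}
\gamma(P)=\sup_{0\le u<t\le\tau}\ \frac{V(u)}{a(u)f(u)m(u)^3}
\Bigl\{1+\omega(u)\Bigl(I(u)-\frac{m(u)D_t(u)}{k_u(t)}\Bigr)\Bigr\}.
\end{equation}
As $u\to\tau$, the first factor tends to $1/3$ and the second to $1$. Hence $1/3\le\gamma(P)<\infty$.

Let $B$ be a Brownian motion and $B^\circ$ a Brownian bridge. Put
\[
A_\gamma=\int_0^1\gamma x^{\gamma-1}\Bigl|B\Bigl(\int_x^1y^{-2\gamma}dy\Bigr)\Bigr|\,dx ,
\]
and let $\xi_\alpha(\gamma)$ be the $(1-\alpha)$-quantile of $A_\gamma$.

\begin{theorem}\label{thm:compare}
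Let $P$ be a null model with $f>0$ and $\gamma(P)\le\gamma$. Then, for all $x\ge0$,
\[
\Pr(|N|>x)\le\Pr(\|\U\|/\sigma>x)\le\Pr(A_\gamma>x).
\]
Consequently $z_{\alpha/2}\le q_\alpha/\sigma\le\xi_\alpha(\gamma)$ and $\eff(P)\ge r^2/(\xi_\alpha(\gamma)+z_\beta)^2$. Moreover,
\[
A_{1/3}\overset d=\sqrt3\int_0^1|B(s)|\,ds,\qquad A_{2/3}\overset d=\sqrt{12}\int_0^1|B^\circ(s)|\,ds .
\]
For these two values of $\gamma$, the supremum of $q_\alpha/\sigma$ over all such models equals $\xi_\alpha(\gamma)$.
\end{theorem}

The distributions of both Brownian areas are known \citep{takacs,johnson}, which leads to explicit numbers.

\begin{corollary}\label{cor:numbers}
Let $\alpha=0.05$ and $\beta=0.2$, and let $P$ be a null model with $f>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma(P)=1/3$, then $q_\alpha<1.974\,\sigma$ and $\eff(P)>0.99$.
\item If $\gamma(P)\le2/3$, then $q_\alpha<2.017\,\sigma$ and $\eff(P)>0.96$.
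\end{enumerate}
Let $\hat\sigma_n$ be consistent for $\sigma$ under $P$. The test that rejects if $\|U_n\|>1.974\,\hat\sigma_n$ in case (a), or if $\|U_n\|>2.017\,\hat\sigma_n$ in case (b), satisfies the same efficiency bound. Its limiting size lies in $[0.048,0.05]$ or $[0.043,0.05]$, respectively.
\end{corollary}

The following conditions bound the index. Parts (b) and (c) can be checked without solving \eqref{riccati}.

\begin{proposition}\label{prop:criteria}
Let $P$ be a null model in which $f>0$ is continuously differentiable.
\begin{enumerate}[label=(\alph*)]
\item Put
\[
\nu=\sup_{u<\tau}\frac{|\omega(u)|D_\tau(u)}{k_u(\tau)},\qquad
b=\sup_{u<\tau}\ m(u)\bigl[(\log af)'(u)+3g(u)f(u)+7\nu\bigr]_+ .
\]
If $b<3$, then $\gamma(P)\le1/(3-b)$.
\item Suppose that there is no censoring or that there are no competing events. If $af/S^3$ is nonincreasing, then $\gamma(P)=1/3$.
\item Suppose that in both groups $\alpha_1^{(j)}$ is nonincreasing and at most $\lambda$, that $\mu_0\le\alpha^{(j)}_2\le\mu_1$, and that the censoring hazard is at most $c$. If
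\[
(2\lambda+c+\mu_1-\mu_0)\,\tau\le3/2,
\]
then $\gamma(P)\le2/3$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (c) contains the five-year example of the introduction. The first simulation model of \citet{mack} has $f(t)=e^{-2t}\le S(t)$ and $\tau=3/2$. Without censoring, (a) applies with $b\le3/2$, so no test can save more than $4\%$ there. Their second model has $f(0)=0$ and is covered only by Theorem~\ref{thm:basic}. The bound in that theorem can always be estimated from the bootstrap quantile and $\hat\sigma_n$.
\end{remark}

\section{Worst-Case Efficiency}
Some restriction on the model is necessary for the preceding bounds. For $p\in(0,1)$, let $\mathcal P(\gamma,p)$ be the class of null models with $f>0$, $\gamma(P)\le\gamma$ and $K_*(\tau)\ge p$.

\begin{theorem}\label{thm:worst}
There are constants $C_1,C_2>0$, depending only on $\alpha$, $\beta$ and $p$, such that
\[
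C_1\gamma^{-1/4}\le\inf_{P\in\mathcal P(\gamma,p)}\eff(P)\le C_2\gamma^{-1/4}\qquad\text{for all }\gamma\ge1 .
\]
For every sufficiently large $\gamma$, there are a model $P\in\mathcal P(\gamma,p)$ and a weight $w$ taking two values such that
\[
\rho(\varphi^w)^2\le C_2\gamma^{-1/4}\rho(\ABC)^2 .
\]
This model can be chosen without censoring or, alternatively, with constant cause-specific hazards.
\end{theorem}

The competitor $\varphi^w$ is asymptotically exact under every null model on the same window. Its gain thus does not come from the weak level requirement in the definition of $\rho^*$.

In the example, the end of the window contains many weakly dependent stretches, each with little noise. A difference spread thinly over them can have a large area and yet barely change $\|U_n\|$, because $E|N+x|$ is quadratic near $x=0$. That small change is then hidden by the noise from the earlier part of the window. A larger weight near the end makes it visible.

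\section{Conclusion and Discussion}
For models with index at most $2/3$, the test of \citet{mack} leaves almost no room for improvement in the local maximin sense. At the usual level and power, the sample size of Pepe's test for non-crossing alternatives, divided by $0.96$, is asymptotically enough for the ABC test to detect every alternative of the same area. For large indices the room is of order $\gamma^{1/4}$ in the worst case.

The quantile bounds in Theorem~\ref{thm:compare} are sharp for $\gamma=1/3$ and $\gamma=2/3$, but the efficiencies $0.99$ and $0.96$ are only lower bounds. They concern guaranteed power, and another test may be much better against one particular alternative. The results are asymptotic and do not address small-sample level errors. Brownian bounds for left-truncated data, and for incidence densities that vanish at zero, remain open.

\appendix
\section*{Appendix}
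Appendix~A starts with three auxiliary lemmas and then proves the results in the order in which they were stated. Appendix~B evaluates two Brownian probabilities.

\section{Proofs}
Let $Z$ be an isonormal Gaussian process on $\Hs$, and realize $\U(t)=Z(\psi_t)$. For a bounded weight $w\ge0$, put $\sigma_w^2=\Var\int w\U\,dt$, and let $q^w_\alpha$ be the $(1-\alpha)$-quantile of $\|\U\|_w$. By \eqref{positive},
\begin{equation}\label{signs}
\Var\int we\,\U\,dt=\Bigl\|\int w(t)e(t)\psi_t\,dt\Bigr\|_\Hs^2\le\sigma_w^2\qquad\text{whenever }|e|\le1 .
\end{equation}
The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous, strictly increasing distribution function on $[0,\infty)$; see \citet[Section~11]{davydov}. We use this fact whenever we pass to the limit in a quantile.

\begin{alemma}\label{lem:lan}
For finitely many bounded $h$, the log-likelihood ratios $\log(dP_{n,h}/dP_{n,0})$ converge jointly in distribution under $P$ to $Z(h)-\|h\|^2_\Hs/2$. For bounded $h$ and bounded $w>0$,
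\[
\Pr(\|\U+\delta_h\|_w>q^w_\alpha)\le\liminf_nE_{n,h}\varphi^w_n\le\limsup_nE_{n,h}\varphi^w_n\le\Pr(\|\U+\delta_h\|_w\ge q^w_\alpha).
\]
In particular, $\varphi^w$ has limiting size $\alpha$ under every null model.
\end{alemma}

\begin{proof}
Let $N^{(j)}_k$ count the observed events of cause $k$ in group $j$. Let $Y^{(j)}$ be the number at risk, and let $M^{(j)}_k$ be the compensated counting process. The log-likelihood ratio equals
\[
\sum_{j,k}\Bigl\{\int_0^\tau\log\Bigl(1+\frac{h^{(j)}_k}{\sqrt n}\Bigr)dN^{(j)}_k-\int_0^\tau\frac{h^{(j)}_k}{\sqrt n}\,Y^{(j)}\alpha^{(j)}_k\,du\Bigr\}.
\]
By a Taylor expansion and the law of large numbers, this is $Z_n(h)-\|h\|_\Hs^2/2+o_P(1)$, where $Z_n(h)=n^{-1/2}\sum_{j,k}\int h^{(j)}_kdM^{(j)}_k$. The central limit theorem gives the first claim.

The martingale representation of the Aalen--Johansen estimator \citep{lin,dobler} reads $U_n(t)=Z_n(\psi_t)+o_P(1)$. Le Cam's third lemma \citep[Theorem~3.10.7]{vdv} therefore gives $U_n\to\U+\delta_h$ weakly under $P_{n,h}$. The norm $\|\cdot\|_w$ is continuous on $D[0,\tau]$, so the bootstrap quantile tends to $q^w_\alpha$ in probability under $P$. By contiguity, it does so under $P_{n,h}$ as well. The portmanteau theorem completes the proof.
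\end{proof}

\begin{alemma}\label{lem:mixture}
Let $\Pi$ be a probability measure with finite support in $\Hs$. Then $\rho^*\ge\min_{h\in\operatorname{supp}\Pi}\|\delta_h\|$ under either of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item The support consists of bounded elements, and $x\alpha+E(R-x)_+<1-\beta$ for some $x\ge0$, where $R=\int\exp\{Z(h)-\|h\|_\Hs^2/2\}\,\Pi(dh)$.
\item $\iint\exp\langle h,\tilde h\rangle\,\Pi(dh)\Pi(d\tilde h)<1+(1-\alpha-\beta)^2$.
\end{enumerate}
\end{alemma}

\begin{proof}
(a) Let $R_n=\int(dP_{n,h}/dP_{n,0})\,\Pi(dh)$. The average power of a test $\varphi_n$ satisfies
\[
E_{n,0}(\varphi_nR_n)\le xE_{n,0}\varphi_n+E_{n,0}(R_n-x)_+=xE_{n,0}\varphi_n+1-E_{n,0}(R_n\wedge x).
\]
For a sequence of asymptotic level $\alpha$, Lemma~\ref{lem:lan} bounds the upper limit by $x\alpha+E(R-x)_+<1-\beta$. The power requirement thus fails at some point of the support.

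(b) The double integral is $ER^2$, and $E(R-1)_+\le(ER^2-1)^{1/2}$. For bounded support points, apply (a) with $x=1$. In general, approximate the support points by bounded ones. The double integral and $\|\delta_h\|$ are continuous in these points.
\end{proof}

Put $s(t)=\Gamma(t,t)^{1/2}$, $\Lambda_J=\int_Js(t)\,dt$ and $\Lambda=\Lambda_{[0,\tau]}$. Minkowski's inequality gives $\sigma\le\Lambda$. Let $\Psi(x)=E|N+x|-E|N|$. This function is even and convex, $\Psi(0)=0$, and $\Psi''$ is twice the normal density. Hence
\begin{equation}\label{psi}
\tfrac15\min(x^2,|x|)\le\Psi(x)\le\tfrac12x^2 .
\end{equation}
Finally, let $C_0=5(\alpha^{-1/2}+\beta^{-1/2})$.

\begin{alemma}\label{lem:conc}
Let $\delta\in L^1[0,\tau]$, and let $w\ge0$ be bounded.
\begin{enumerate}[label=(\alph*)]
\item $\Var\|\U+\delta\|_w\le\sigma_w^2$.
\item If $E\|\U+\delta\|_w-E\|\U\|_w>C_0\sigma_w/5$, then $\Pr(\|\U+\delta\|_w>q^w_\alpha)\ge1-\beta$.
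\item If $J$ is an interval with $\Lambda_J>0$ and $\rho_J=\int_J|\delta|\,dt$, then
\[
E\int_J(|\U+\delta|-|\U|)\,dt\ge\tfrac15\min(\rho_J^2/\Lambda_J,\ \rho_J).
\]
\end{enumerate}
In particular, $\rho(\ABC)^2\le C_0^2\sigma\Lambda$.
\end{alemma}

\begin{proof}
(a) Taking $e=\operatorname{sign}\delta_h$ in \eqref{signs} gives $\|\delta_h\|_w\le\sigma_w\|h\|_\Hs$. Let $(h_i)$ be an orthonormal basis of $\Hs$. Then $\|\sum_{i\le l}Z(h_i)\delta_{h_i}+\delta\|_w$ is a $\sigma_w$-Lipschitz function of $l$ independent standard normal variables. By the Gaussian Poincar\'e inequality, its variance is at most $\sigma_w^2$. As $l\to\infty$, it converges to $\|\U+\delta\|_w$ in mean square.

(b) Chebyshev's inequality and (a) give $q^w_\alpha\le E\|\U\|_w+\sigma_w\alpha^{-1/2}$. They also give $\|\U+\delta\|_w\ge E\|\U+\delta\|_w-\sigma_w\beta^{-1/2}$ with probability at least $1-\beta$.

(c) We have $\int_JE\bigl|s(t)N+|\delta(t)|\bigr|\,dt\ge E|\Lambda_JN+\rho_J|$. The left-hand side of (c) is therefore at least $\Lambda_J\Psi(\rho_J/\Lambda_J)$, and \eqref{psi} applies.

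If $\rho>C_0(\sigma\Lambda)^{1/2}$, then $\min(\rho^2/\Lambda,\rho)>C_0\sigma$. The last claim follows from (b), (c) and Lemma~\ref{lem:lan}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
The element $h^*=\sigma^{-1}\int_0^\tau\psi_t\,dt$ is bounded and has norm one. By \eqref{positive}, $\delta_{h^*}\ge0$ and $\|\delta_{h^*}\|=\sigma$. For $0<\theta<r$, let $\Pi$ be uniform on $\pm\theta h^*$. Then $R=e^{-\theta^2/2}\cosh(\theta N)$ with $N=Z(h^*)$. For $x=e^{-\theta^2/2}\cosh(\theta z_{\alpha/2})$,
\[
x\alpha+E(R-x)_+=E\bigl(R\,\one\{|N|>z_{\alpha/2}\}\bigr)=\Pr(|N+\theta|>z_{\alpha/2})<1-\beta .
\]
Lemma~\ref{lem:mixture}(a) and $\theta\uparrow r$ give $\rho^*\ge\sigma r$. Only non-crossing alternatives were used.

Now let $\|\delta_h\|>q_\alpha+\sigma z_\beta$ and $e=\operatorname{sign}\delta_h$. Then $\|\U+\delta_h\|\ge\|\delta_h\|+\int e\,\U\,dt$. By \eqref{signs}, the last term is centered normal with variance at most $\sigma^2$. Thus $\Pr(\|\U+\delta_h\|>q_\alpha)\ge1-\beta$, and Lemma~\ref{lem:lan} applies.
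\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
We have $a_j'\ge0$ and $K_*\le K_j\le S$. Since $(1/S)'=f/S^2$, the function $1/S$ is a subsolution of \eqref{riccati}. Since $-K_j'\ge f$, the Lipschitz function $1/K_*$ satisfies $(1/K_*)'\ge f/K_*^2$ almost everywhere, so it is a supersolution. Both start at one. The comparison theorem for scalar differential equations shows that the unique local solution stays between them and extends to $[0,\tau]$.

Choose $j$ with $K_j(u)=K_*(u)$. As $D_t(u)\le K_j(u)-K_j(\tau)$, we get $k_u(t)\ge K_j(\tau)/K_j(u)\ge K_*(\tau)$.

For \eqref{factor}, fix $s,t$. All integrals below run over $[0,s\wedge t]$. The function $D_sD_t$ has derivative $-f(D_s+D_t)$ and vanishes at $s\wedge t$. Hence, for continuously differentiable $H$,
\begin{equation}\label{parts}
\int Hf(D_s+D_t)\,du=H(0)F(s)F(t)+\int H'D_sD_t\,du .
\end{equation}
Using $\alpha_1^{(j)}=f/K_j$ and $(\alpha^{(j)}_1+\alpha^{(j)}_2)/K_j=(1/K_j)'$, and then \eqref{parts} with $H=\sum_ja_j/K_j$, we find
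\begin{align*}
\Gamma(s,t)&=\int\Bigl\{af-\sum_j\frac{a_j}{K_j}f(D_s+D_t)+\sum_ja_j\Bigl(\frac1{K_j}\Bigr)'D_sD_t\Bigr\}du\\
&=\int af\,du-a(0)F(s)F(t)-\int\sum_j\frac{a_j'}{K_j}D_sD_t\,du .
\end{align*}
By \eqref{parts} with $H=ag$, the right-hand side of \eqref{factor} equals
\[
\int af\,du-a(0)F(s)F(t)-\int\{(ag)'-afg^2\}D_sD_t\,du .
\]
The two expressions agree, because \eqref{riccati} says that $(ag)'-afg^2=\sum_ja_j'/K_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
The first inequality follows from $\|\U\|\ge|\int\U\,dt|$. For the second, Lemma~\ref{lem:factor} allows us to take $\U(t)=\int_0^tk_u(t)\sqrt{af}\,dW(u)$ with a Brownian motion $W$. The function $x(u)=V(u)/\sigma^2$ decreases continuously from $1$ to $0$. For $u\le t<\tau$, put
\[
X(u)=\frac1\sigma\int_0^ux^{-\gamma}m\sqrt{af}\,dW,\qquad \phi_t(u)=x(u)^\gamma\pi_u(t).
\]
The Gaussian process $X$ has independent increments and $\Var X(u)=\int_{x(u)}^1y^{-2\gamma}dy$. The function $\phi_t$ is continuously differentiable on $[0,t]$, and it is nonincreasing because $\gamma\ge\gamma(P)$.

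Let $\mu_t$ be the nonnegative measure with density $-\phi_t'$ on $[0,t)$ and an atom of mass $\phi_t(t)$ at $t$. Then $\mu_t([u,t])=\phi_t(u)$, and integration by parts gives
\[
\U(t)/\sigma=\int_0^t\phi_t\,dX=\int X\,d\mu_t .
\]
Since $\pi_u$ is a probability density, the measure $\mu=\int_0^\tau\mu_t\,dt$ satisfies
\[
\mu([u,\tau))=\int_u^\tau\phi_t(u)\,dt=x(u)^\gamma .
\]
Therefore, almost surely,
\begin{equation}\label{pathwise}
\frac{\|\U\|}\sigma\le\int|X|\,d\mu=\int_0^\tau|X(u)|\,d\bigl(-x(u)^\gamma\bigr).
\end{equation}
Substituting $x=x(u)$ shows that the right-hand side has the law of $A_\gamma$. The quantile bounds follow, and Theorem~\ref{thm:basic} gives the efficiency bound.

Next substitute $x=(1-s)^3$ in the definition of $A_\gamma$. This yields
\[
A_{1/3}=\int_0^1|B(3s)|\,ds,\qquad A_{2/3}=2\int_0^1(1-s)\Bigl|B\Bigl(\frac{3s}{1-s}\Bigr)\Bigr|\,ds .
\]
The stated laws follow from Brownian scaling, since $(1-s)B(s/(1-s))$ is a Brownian bridge.

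For sharpness, take models without censoring and without competing events. With $M(u)=\int_u^\tau S\,dt$, we then have $m=M/S$ and $\pi_u(t)=S(t)/M(u)$.

If $S(t)=(1+2\varepsilon t)^{-1/2}$, then $f=\varepsilon S^3$ and $V=a\varepsilon M^3/3$. For $\gamma=1/3$, each $\phi_t$ is constant. Hence $\gamma(P)=1/3$, each $\mu_t$ is a point mass, and \eqref{pathwise} is an equality.

If $F(t)=t$ and $\tau<1$, then $M/S^2$ is nonincreasing. Thus
\[
V(u)=a\int_u^\tau(M/S^2)^{3/2}M^{1/2}S\,dt\le\tfrac23\,a\,m(u)^3 ,
\]
and $\gamma(P)\le2/3$ by \eqref{index}. Here $\U$ is a multiple of $B^\circ$ on $[0,\tau]$. Consequently $\|\U\|/\sigma\to A_{2/3}$ in distribution as $\tau\uparrow1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
Appendix~B gives $\xi_{0.05}(1/3)<1.974$ and $\xi_{0.05}(2/3)<2.017$. Also $r>2.80158$ and $z_{0.2}<0.84163$. Now apply Theorem~\ref{thm:compare}, noting that
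\[
(2.80158/2.81563)^2>0.99,\qquad(2.80158/2.85863)^2>0.96 .
\]
Consider a test with critical value $x\hat\sigma_n$, where $x$ is $1.974$ or $2.017$. The estimator $\hat\sigma_n$ remains consistent under $P_{n,h}$ by contiguity, so the proof of Theorem~\ref{thm:basic} bounds the radius by $\sigma(x+z_\beta)$. By Theorem~\ref{thm:compare}, the limiting size lies between $\Pr(|N|>x)$ and $0.05$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criteria}]
(a) The ratio $D_t(u)/k_u(t)$ increases in $t$. Hence both $I(u)$ and $m(u)D_t(u)/k_u(t)$ lie between $0$ and $m(u)D_\tau(u)/k_u(\tau)$. The braces in \eqref{index} are therefore at most $1+\nu m$, and \eqref{derivs} gives $-m'\ge1-m(gf+\nu)$. Put
\[
\bar V=\frac{afm^3}{(3-b)(1+\nu m)},\qquad \chi=3-\frac{\nu m}{1+\nu m}.
\]
Since $\max(0,3-\nu m)\le\chi\le3$,
\begin{align*}
-m\,\bar V'/\bar V&=-m(\log af)'-\chi m'\\
&\ge3-m\{(\log af)'+3gf+4\nu\}\\
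&\ge3-b+3\nu m\ \ge\ (3-b)(1+\nu m).
\end{align*}
Thus $-\bar V'\ge afm^2=-V'$. Both functions vanish at $\tau$, so $V\le\bar V$. Insert this in \eqref{index}.

(b) Here $\nu=0$ and $(\log af)'+3gf=(\log(af/S^3))'\le0$, so $b=0$.

(c) Fix $u$ and choose $j$ with $K_j(u)=K_*(u)$. The numbers $g$, $1/K_1$ and $1/K_2$ all lie in $[1/S,1/K_j]$ at $u$. Moreover $a'/a\le c$, $S(u)\ge e^{-\lambda u}$ and $S(u)-K_j(u)=F_2^{(j)}(u)\le\mu_1u$. Hence
\[
|\omega(u)|K_j(u)\le c\mu_1ue^{\lambda u}.
\]
The ratio $\theta=D_\tau(u)/K_j(u)$ is the conditional probability of a cause 1 event in $(u,\tau]$, so $\theta\le1-e^{-\lambda(\tau-u)}$. As $k_u(\tau)\ge1-\theta$,
\[
\frac{|\omega(u)|D_\tau(u)}{k_u(\tau)}\le c\mu_1ue^{\lambda u}\bigl(e^{\lambda(\tau-u)}-1\bigr)\le\tfrac14\,\mu_1c\lambda\tau^2e^{\lambda\tau}.
\]
Put $y=\lambda\tau\le3/4$. Then $c\tau\,ye^y\le(3/2-2y)y/(1-y)\le1/2$, where the last inequality is equivalent to $(2y-1)^2\ge0$. Thus $\nu\le\mu_1/8$.

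At $u$ we also have $f'/f\le-\alpha_1^{(j)}-\alpha_2^{(j)}$ and $gf\le f/K_j=\alpha^{(j)}_1$. It follows that
\[
(\log af)'+3gf+7\nu\le c+2\lambda-\mu_0+\mu_1 .
\]
Since $m\le\tau$, we get $b\le3/2$, and (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Step 1: the available alternatives.} By \eqref{factor}, the functions $u\mapsto k_u(t)\sqrt{af}(u)$ have the same inner products in $L^2[0,\tau]$ as the $\psi_t$ have in $\Hs$. Their span is dense. Indeed, suppose that $e$ is orthogonal to all of them, and put $\tilde e=e\sqrt{af}$. Differentiation in $t$ gives $\tilde e(t)=f(t)\int_0^tg\tilde e\,du$ almost everywhere, so $\tilde e=0$ by Gronwall's lemma. Hence there is a linear isometry $\iota:L^2[0,\tau]\to\Hs$ with
\begin{equation}\label{iota}
\delta_{\iota e}(t)=\int_0^tk_u(t)\sqrt{af}(u)\,e(u)\,du .
\end{equation}

\emph{Step 2: about $\gamma$ blocks carry a fixed share of $\Lambda$.} Let $P\in\mathcal P(\gamma,p)$ with $\gamma\ge1$. Lemma~\ref{lem:factor} gives
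\begin{equation}\label{pibounds}
p(\tau-u)\le m(u)\le\tau-u,\qquad \frac p{\tau-u}\le\pi_u(t)\le\frac1{p(\tau-u)}\quad(u\le t).
\end{equation}
Put $\vartheta=p^2/2$, and for $i\ge0$ let
\[
t_i=\tau(1-\vartheta^i),\qquad J_i=[t_i,t_{i+1}),\qquad v_i=\{V(t_i)-V(t_{i+1})\}^{1/2}.
\]
The function $V(u)^\gamma\pi_u(\tau)$ is nonincreasing, so \eqref{pibounds} implies $\{V(t_{i+1})/V(t_i)\}^\gamma\le\vartheta/p^2=1/2$. Therefore
\begin{equation}\label{drop}
v_i^2\ge(1-2^{-1/\gamma})V(t_i)\ge\frac1{2\gamma}\sum_{l\ge i}v_l^2 .
\end{equation}
For any $v>0$, at most $8\gamma$ indices satisfy $v<v_i\le2v$. This follows by applying \eqref{drop} to the first such index.

Let $\mathcal I$ index the $\ell=\lceil\gamma\rceil$ largest $v_i$. Let $v_*$ be the smallest of these values and $\Sigma$ their sum. Grouping the other values dyadically gives $\sum_{i\notin\mathcal I}v_i\le16\gamma v_*\le16\Sigma$. Furthermore, by \eqref{factor} and \eqref{pibounds},
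\[
s(t)\le\sum_{i:\,t_i\le t}\Bigl(\int_{J_i}af\,du\Bigr)^{1/2}\le\sum_{i:\,t_i\le t}\frac{v_i}{p\tau\vartheta^{i+1}} .
\]
Integration over $t$ yields
\begin{equation}\label{share}
\Lambda\le\frac1{p\vartheta}\sum_{i\ge0}v_i\le\frac{17\,\Sigma}{p\vartheta}.
\end{equation}

\emph{Step 3: the lower bound.} The elements $h_i=\iota(v_i^{-1}m\sqrt{af}\,\one_{J_i})$ are orthonormal. By \eqref{iota},
\[
\delta_{h_i}(t)=v_i^{-1}\int_{J_i}\pi_u(t)\,afm^2\,du\ge0,\qquad\|\delta_{h_i}\|=v_i .
\]
With $d=p\vartheta(1-\vartheta)/2$, the bounds \eqref{pibounds} give $\int_{J_{i+1}}\delta_{h_i}\,dt\ge2dv_i$.

For independent random signs $\epsilon_i$, put $Y=\|\sum_{i\in\mathcal I}\epsilon_i\delta_{h_i}\|$, so that $Y\le\Sigma$. The intervals $J_{i+1}$ are disjoint. Applying Jensen's inequality conditionally on $\epsilon_i$ in the $i$th term, we get
\[
EY\ge\sum_{i\in\mathcal I}E\Bigl|\sum_{l\in\mathcal I}\epsilon_l\int_{J_{i+1}}\delta_{h_l}\,dt\Bigr|\ge2d\,\Sigma .
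\]
The event $\{Y\ge d\,\Sigma\}$ therefore has probability at least $d$. It is invariant under $\epsilon\mapsto-\epsilon$.

Let $\Pi$ be the law of $\theta\ell^{-1/4}\sum_{i\in\mathcal I}\epsilon_ih_i$ conditional on this event. By symmetry, the exponential in Lemma~\ref{lem:mixture}(b) may be replaced by $\cosh$. Since $\cosh-1\ge0$, removing the conditioning gives
\[
\iint e^{\langle h,\tilde h\rangle}\,\Pi(dh)\Pi(d\tilde h)-1\le d^{-2}\bigl\{\cosh^\ell(\theta^2\ell^{-1/2})-1\bigr\}\le d^{-2}\bigl(e^{\theta^4/2}-1\bigr).
\]
Choose $\theta>0$, depending only on $\alpha,\beta,p$, so that this is less than $(1-\alpha-\beta)^2$. Then $\rho^*\ge\theta\ell^{-1/4}d\,\Sigma$. Multiply this by the bound $\rho^*\ge\sigma r$, and use \eqref{share}, $\ell\le2\gamma$ and Lemma~\ref{lem:conc}. The result is
\[
(\rho^*)^2\ge\frac{r\theta dp\vartheta}{17(2\gamma)^{1/4}}\,\sigma\Lambda\ge C_1\gamma^{-1/4}\rho(\ABC)^2 .
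\]

\emph{Step 4: the example.} Let $L$ be sufficiently large, depending only on $\alpha,\beta,p$. Put $\tau=1$, $\eta=e^{-L}$ and
\[
\zeta(t)=1+\frac{L^{-3/2}}{(1-t+\eta)^3},\qquad Q(t)=\int_0^t\zeta\,du .
\]
Take two identically distributed groups with $\kappa_1=\kappa_2=1/2$ and no competing events. We require $F(1)\le1/L$ and $af/S^2=\varepsilon\zeta$ for some $\varepsilon>0$. Either of the following choices achieves this.
\begin{itemize}
\item There is no censoring, and $F/S=\varepsilon Q/4$ with $\varepsilon$ small.
\item The hazard is a positive constant $\lambda\le\min(1/L,\inf\zeta'/\zeta)$, and $G_j=\zeta(0)/(\zeta S)$.
\end{itemize}
In both cases $g=1/S$, and $\U$ has the law of $\sqrt\varepsilon\,S(t)B(Q(t))$.

Write $x=1-u$. Since $1/2\le S\le1$, we have $x/2\le m\le x$ and $\varepsilon\zeta/4\le af\le\varepsilon\zeta$. Also
\begin{equation}\label{log}
\int_0^x\frac{y^2\,dy}{(y+\eta)^3}\le\Bigl(\frac x{x+\eta}\Bigr)^2\log\Bigl(1+\frac x\eta\Bigr).
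\end{equation}
Treating the two summands of $\zeta$ separately in \eqref{index}, we obtain
\[
\gamma(P)\le32\sup_{0<x\le1}\max\Bigl\{\frac13,\Bigl(1+\frac\eta x\Bigr)\log\Bigl(1+\frac x\eta\Bigr)\Bigr\}\le32(L+2).
\]
Thus $P\in\mathcal P(32(L+2),p)$.

From now on we divide $\U$, all shifts and all radii by $\sqrt\varepsilon$, which does not change ratios of radii. Let $J=[0,1-1/L]$ and $J'=(1-1/L,1]$. We have
\[
Q(t)=t+\tfrac12L^{-3/2}\{(1-t+\eta)^{-2}-(1+\eta)^{-2}\}.
\]
Hence $s(t)\le1+L^{-3/4}/(1-t+\eta)$ everywhere, and $s(t)\ge L^{-3/4}/\{4(1-t+\eta)\}$ on $J'$. Integrating these bounds gives
\begin{equation}\label{lambdas}
\Lambda_J\le2,\qquad L^{1/4}/8\le\Lambda_{J'}\le2L^{1/4}.
\end{equation}
By \eqref{log},
\begin{equation}\label{smallvar}
\Var\int_{J'}\U\,dt\le\int_0^1\min(y,L^{-1})^2\zeta(1-y)\,dy\le L^{-2}+L^{-3/2}(L+1)\le2L^{-1/2}.
\end{equation}

\emph{Step 5: a weighted test has bounded radius.} Let $w=\one_J+L^{1/4}\one_{J'}$. By \eqref{lambdas} and \eqref{smallvar}, $\sigma_w\le2+\sqrt2<4$. If $\|\delta\|=\rho$, one of $J$ and $J'$ carries area at least $\rho/2$. In either case, Lemma~\ref{lem:conc}(c) and \eqref{lambdas} give
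\[
E\|\U+\delta\|_w-E\|\U\|_w\ge\tfrac15\min(\rho^2/8,\ \rho/2).
\]
Lemmas~\ref{lem:conc}(b) and~\ref{lem:lan} now show that $\rho(\varphi^w)\le8C_0$.

\emph{Step 6: the unweighted test has a large radius.} Let $A=\int_0^1|B|\,dt$, with $(1-\alpha)$-quantile $\bar q$. Fix $d_0>0$ such that $\Pr(A\ge\bar q-d_0)<1-\beta$. This is possible because $\alpha<1-\beta$.

We may write $B(Q(t))=B_1(t)+B_2(Q(t)-t)$ with independent Brownian motions $B_1,B_2$. Since $E\int_J|B_2(Q(t)-t)|\,dt\le L^{-3/4}\log L$ and $|1-S|\le1/L$, the variable $\int_J|\U|\,dt$ converges to $A$ in distribution as $L\to\infty$. Put $b_L=E\int_{J'}|\U|\,dt$. Lemma~\ref{lem:conc}(a) and \eqref{smallvar} give $\int_{J'}|\U|\,dt=b_L+o_P(1)$. Hence $q_\alpha-b_L\to\bar q$.

Take $\delta=\theta_Ls\one_{J'}$ with $\theta_L=(2d_0/\Lambda_{J'})^{1/2}$. By \eqref{lambdas} and \eqref{psi},
\[
\|\delta\|=(2d_0\Lambda_{J'})^{1/2}\ge\tfrac12\sqrt{d_0}\,L^{1/8},\qquad
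E\int_{J'}|\U+\delta|\,dt=b_L+\Lambda_{J'}\Psi(\theta_L)\le b_L+d_0 .
\]
The variance of $\int_{J'}|\U+\delta|\,dt$ also tends to zero, again by Lemma~\ref{lem:conc}(a) and \eqref{smallvar}. Therefore
\[
\limsup_{L\to\infty}\Pr(\|\U+\delta\|\ge q_\alpha)\le\Pr(A\ge\bar q-d_0)<1-\beta .
\]

Fix a large $L$. Formula \eqref{iota} reads $\delta_{\iota e}(t)=S(t)\int_0^te\sqrt\zeta\,du$ in the present units. These shifts include all continuously differentiable functions vanishing at zero. Since bounded elements are dense in $\Hs$, the shifts $\delta_h$ with bounded $h$ are dense in $L^1[0,1]$. The map $\delta\mapsto\Pr(\|\U+\delta\|\ge q_\alpha)$ is upper semicontinuous on $L^1[0,1]$. Lemma~\ref{lem:lan} thus gives $\rho(\ABC)\ge\frac12\sqrt{d_0}\,L^{1/8}$. Together with Step~5,
\[
\eff(P)\le\frac{\rho(\varphi^w)^2}{\rho(\ABC)^2}\le\frac{256\,C_0^2}{d_0}\,L^{-1/4}.
\]

For large $\gamma$, choose $L=\gamma/32-2$. For the remaining $\gamma\ge1$, enlarge $C_2$ and use $\eff\le1$. The class $\mathcal P(\gamma,p)$ is not empty, since it contains the model with $S(t)=(1+2\varepsilon t)^{-1/2}$ from the proof of Theorem~\ref{thm:compare} when $\varepsilon$ is small.
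\end{proof}

\section{The Two Numerical Constants}
Let $-b_1>-b_2>\dots$ be the zeros of the derivative of the Airy function $\operatorname{Ai}$, so that $b_1\approx1.018793$, $b_2\approx3.248198$ and $b_3\approx4.820099$. Put $d_i=b_i^{3/2}/\sqrt2$. Let $H$ be the distribution function of the positive stable law with Laplace transform $\exp(-s^{2/3})$.

The Laplace transform found by \citet{kac}, inverted as in \citet{takacs}, gives
\[
\Pr\Bigl(\int_0^1|B|\,dt\le x\Bigr)=\sum_{i\ge1}\frac{1+3\int_0^{b_i}\operatorname{Ai}(-u)\,du}{3b_i\operatorname{Ai}(-b_i)}\,H(x/d_i).
\]
At $x=1.974/\sqrt3$, the first three terms are approximately $0.98186$, $-0.03190$ and $0.00016$. The sum is approximately $0.9501$.

\citet{johnson} proved that
\[
\Pr\Bigl(\int_0^1|B^\circ|\,dt\le x\Bigr)=\sqrt{\frac\pi2}\sum_{i\ge1}\frac{H^\circ(x/d_i)}{d_i},\qquad
H^\circ(t)=\frac{3^{2/3}}{t^{1/3}}\,e^{-2/(27t^2)}\operatorname{Ai}\bigl((3t)^{-4/3}\bigr).
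\]
At $x=2.017/\sqrt{12}$, the first two terms are approximately $0.94991$ and $0.00014$. The sum is approximately $0.95005$.

In both series the terms decay like $\exp\{-2b_i^3/(27x^2)\}$ up to polynomial factors, and the omitted terms contribute less than $10^{-6}$. Both probabilities exceed $0.95$, so $\xi_{0.05}(1/3)<1.974$ and $\xi_{0.05}(2/3)<2.017$.

\end{document}
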